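# A Threshold Proof of the Characterization of Restricted Envy-Free Prices for Size-Interchangeable Bidders

Claude

*Autonomous unpublished manuscript*

A size-interchangeable bidder earns a fixed reward upon acquiring a fixed number of goods, drawn in any mix from the types it accepts. Given an allocation, prices are **restricted envy-free** if no bidder who receives goods would rather have another bundle of the same size, or nothing. Areyan Viqueira, Greenwald, and Naroditskiy characterized these prices by two families of linear inequalities, working with allocations that give each bidder either its exact demand or nothing.

We give a short, self-contained proof of this characterization, valid whenever no bidder receives more than it demands. The original sufficiency proof passes through three auxiliary conditions and a case analysis of competing bundles. Ours compares each price with one number, the highest price the bidder pays, and adds up the comparisons. We also show that the characterization can fail when a bidder receives more than it demands, and that one further condition repairs it for all feasible allocations.

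## 1 INTRODUCTION

Consider a market maker who sells several types of **goods**, each in limited supply, to **bidders** who value **bundles** of them. An **outcome** specifies who receives what, together with one price per type of good. A bidder is **envy-free** if no bundle would give it more utility at these prices than its own. **Envy-Free Pricing** [Guruswami et al., 2005] asks this of every bidder, which may be impossible once the allocation has been fixed. **Restricted Envy-Free Pricing** (REFP) [Areyan Viqueira et al., 2017] asks it only of the winners, so that an allocation can be chosen first and priced afterwards.

For size-interchangeable bidders, the pricing step rests on the main theorem of Areyan Viqueira et al. [2017, Theorem 3.6]. Its setting is that of all-or-none allocations. It says that prices are restricted envy-free exactly when no bidder pays more than its value (**Individual Rationality**), and no bidder holds a good that is dearer than an acceptable good of which it could take another copy (the **Compact Condition**).

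Necessity follows from swapping one copy for another, and we keep that argument. The work lies in sufficiency. The original proof, the only one of this theorem that we know of, first derives three auxiliary conditions that compare goods held fully, partly, or not at all. It then assumes that a cheaper bundle exists and distinguishes cases according to how that bundle differs from the assigned one.

In this paper, we replace all of those steps with one inequality. Let $t$ be the highest price that a bidder pays for a copy. Every copy it gives up saves at most $t$, and every acceptable copy it adds costs at least $t$. To meet its demand it must add at least as many as it gives up, so it cannot save money.

The ingredients have a long history. The closest earlier result is due to Chen et al. [2012, Lemma 2.2]; see also [Bilò et al., 2013]. They consider goods in unit supply and buyers with additive values who want an exact number of items. A brief comparison of equal-sized sets shows that a winner holds a best set exactly when it likes each of its items at least as much as each other item. A far more general principle of this kind is the optimality criterion for M-convex functions [Murota, 2003, Theorem 6.26]. Our number $t$ is a Lagrange multiplier for the size constraint, used as in the proof of the Neyman–Pearson lemma [Neyman and Pearson, 1933] and in resource allocation [Everett, 1963]. We claim no novelty for that device. Our contribution is the direct proof it gives here, which invokes none of these results.

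Section 2 sets up the model. Section 3 treats the two steps of computing a REFP, with the main proof in Section 3.2. Section 4 deals with bidders who receive more than they demand, and Section 5 concludes.

## 2 MODEL AND SOLUTION CONCEPTS

We use the model of Areyan Viqueira et al. [2017]. A **market** $M=(U,C,E,\vec N,\vec I,\vec R)$ has a set $U$ of $n$ goods, a set $C$ of $m$ bidders, and edges $E\subseteq U\times C$. Good $i$ has integer supply $N_i>0$. Bidder $j$ has integer demand $I_j>0$ and reward $R_j>0$, and accepts the goods in $U_j=\{i \mid (i,j)\in E\}$.

A **bundle** is a vector $y\in B(\vec N)=\prod_i\{0,\dots,N_i\}$, and its size is $|y|=\sum_i y_i$.

*Definition 2.1.* (Size-interchangeable valuations). A bundle $y$ **fulfills** bidder $j$ if $\sum_{i\in U_j}y_i\ge I_j$. Its value $V_j(y)$ is $R_j$ if it fulfills $j$, and $0$ if it does not.

A **pricing** is a vector $p\in\mathbb R_{\ge0}^n$. Under $p$, bundle $y$ costs $P(y)=\sum_i p_iy_i$ and gives bidder $j$ **utility** $V_j(y)-P(y)$.

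A **feasible allocation** $X=(x_{ij})$ assigns a bundle $X_j$ to each bidder $j$, with $x_{ij}=0$ for $(i,j)\notin E$ and $\sum_j x_{ij}\le N_i$ for all $i$. Bidder $j$ is a **winner** if $X_j$ fulfills it, that is, if $|X_j|\ge I_j$. The **welfare** of $X$ is the total reward of its winners. We call $X$ **all-or-none** if $|X_j|\in\{0,I_j\}$ for all $j$.

*Definition 2.2.* (Restricted envy-free prices). A pricing $p$ is **restricted envy-free** for a feasible allocation $X$ if every bidder $j$ with $|X_j|>0$ gets at least as much utility from $X_j$ as from the empty bundle, and as from any bundle of size $|X_j|$.

*Definition 2.3.* (REFP). A pair $(X,p)$, with $X$ feasible, is a **REFP** if $X_j$ maximizes the utility of $j$ over all of $B(\vec N)$ for every winner $j$.

## 3 COMPUTING REFP IN TWO STEPS

We first recall how an allocation is found, and then characterize the prices that support it. Section 3.2 does not depend on Section 3.1.

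### 3.1 Choosing an Allocation

The **greedy algorithm** of Areyan Viqueira et al., which extends that of Lehmann et al. [2002], visits the bidders in descending order of $R_j/\sqrt{I_j}$. It gives $j$ any $I_j$ remaining copies of goods in $U_j$ if that many remain, and nothing otherwise. Its guarantee [Areyan Viqueira et al., 2017, Theorem 3.2] was proved using sets of blocked bidders and the Cauchy–Schwarz inequality. Those authors also remark that serving a single bidder can achieve a factor of $m$. In the same spirit, it is enough to look at the first winner.

THEOREM 3.1. *Let $I^*=\max_j I_j$. No feasible allocation has more than $m\sqrt{I^*}$ times the welfare of the greedy allocation.*

PROOF. Only bidders $k$ with $\sum_{i\in U_k}N_i\ge I_k$ can ever win. If there are none, every allocation has welfare zero. Otherwise, let $j$ be the first of them in the greedy order. Nothing has been allocated before its turn, so $j$ wins. Each such bidder $k$ has $R_k\le R_j\sqrt{I_k/I_j}\le R_j\sqrt{I^*}$, and there are at most $m$ of them. □

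### 3.2 Characterizing Restricted Envy-Free Prices

We now prove the main theorem. Its hypothesis holds for all-or-none allocations, the setting fixed in the paragraph preceding the original statement. It also allows bidders to be partly served.

THEOREM 3.2. *Let $X$ be a feasible allocation with $|X_j|\le I_j$ for all $j$. A pricing $p$ is restricted envy-free for $X$ if and only if it satisfies both of the following.*

**Individual Rationality:** $P(X_j)\le V_j(X_j)$ for all $j\in C$.

**Compact Condition:** $p_i\le p_k$ whenever $x_{ij}>0$, $k\in U_j$, and $x_{kj}<N_k$.

PROOF. A bidder with an empty bundle imposes no constraint on either side of the equivalence. So fix a bidder $j$ whose bundle $x=X_j$ is nonempty.

*Necessity.* Comparing $x$ with the empty bundle gives Individual Rationality. For $i$ and $k$ as in the Compact Condition, trading a copy of $i$ for a copy of $k$ yields a bundle of the same size and value. The change in cost, $p_k-p_i$, must therefore be nonnegative.

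*Sufficiency.* Let $t=\max\{p_i\mid x_i>0\}$. For every bundle $y$ and every $i\in U_j$,

$$p_i\,(y_i-x_i)\ \ge\ t\,(y_i-x_i). \tag{1}$$

Indeed, $y_i<x_i$ forces $x_i>0$, so $p_i\le t$ by the choice of $t$. Likewise, $y_i>x_i$ forces $x_i<N_i$, so $p_i\ge t$ by the Compact Condition.

Prices are nonnegative and $x$ vanishes outside $U_j$. Summing (1), we find that every $y$ that fulfills $j$ satisfies

$$P(y)-P(x)\ \ge\ t\sum_{i\in U_j}(y_i-x_i)\ \ge\ t\,(I_j-|x|)\ \ge\ 0. \tag{2}$$

If such a $y$ has size $|x|$, then $x$ fulfills $j$ too, so $y$ is worth the same as $x$ and costs no less. A bundle that does not fulfill $j$ has utility at most $0$, so by Individual Rationality it is no better than $x$ either. □

The original paper imposes Individual Rationality on all bidders in its appendix, as we do, and on winners only in its main text. For all-or-none allocations the two versions coincide, so both are covered.

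One could also reach the all-or-none case through the lemma of Chen et al. [2012]. For each winner $j$, one would discard the goods outside $U_j$, split the rest into distinct copies of additive value $R_j/I_j$, prove the lemma for this auxiliary market, and translate back. That route is much shorter than the original one, and our saving over it is correspondingly smaller. Inequality (1) needs no auxiliary market, and it does not require the two bundles to have equal size. For the latter reason, it also connects the two solution concepts at once.

COROLLARY 3.3. *For a feasible all-or-none allocation $X$, the pair $(X,p)$ is a REFP if and only if Individual Rationality and the Compact Condition hold.*

PROOF. The bidders with nonempty bundles are exactly the winners, so the prices in a REFP are restricted envy-free and satisfy both conditions. Conversely, a winner already has value $R_j$. By (2), no fulfilling bundle of any size is cheaper than its own. By Individual Rationality, no other bundle gives it more utility. □

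### 3.3 Solving for Prices

The threshold can also serve as a variable of a linear program. Algorithm 1 has at most $m+2|E|$ constraints besides nonnegativity, whereas listing the Compact Condition pair by pair can take on the order of $mn^2$.

---

**ALGORITHM 1:** Threshold linear program for restricted envy-free prices.

**Input**: Market $M$, feasible all-or-none allocation $X$, linear objective $f$

**Output**: A pricing $p$

Maximize $f(p)$ over $p\in\mathbb R^n_{\ge0}$ and $(t_j)_{j\in C}\in\mathbb R^m_{\ge 0}$, subject to:

- (a) $P(X_j)\le V_j(X_j)$ for all $j\in C$;
- (b) $p_i\le t_j$ for all $(i,j)\in E$ with $x_{ij}>0$;
- (c) $t_j\le p_i$ for all $(i,j)\in E$ with $x_{ij}<N_i$.

---

COROLLARY 3.4. *Given rational data and a feasible all-or-none allocation $X$, one can in polynomial time maximize a linear objective over the pricings $p$ for which $(X,p)$ is a REFP, or report that the objective is unbounded. The revenue $\sum_j P(X_j)$ always attains its maximum.*

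PROOF. Constraints (b) and (c) imply the Compact Condition. Conversely, under that condition they hold with $t_j$ equal to the highest price that $j$ pays, or $0$ if $X_j$ is empty. By Corollary 3.3, the program therefore ranges over exactly the required pricings. The zero vector is feasible, (a) bounds revenue by $\sum_jR_j$, and linear programs with rational data are solvable in polynomial time [Khachiyan, 1979]. □

The greedy allocation is all-or-none. Following it with Algorithm 1, with revenue as the objective, thus yields in polynomial time a REFP with the welfare guarantee of Theorem 3.1.

## 4 ALLOCATIONS THAT EXCEED DEMAND

Read apart from its all-or-none setting, the original theorem speaks simply of a feasible allocation. In that generality, its two conditions are not sufficient.

*Example 4.1.* (A surplus copy). There are two copies of good $G$ and one of good $F$. A single bidder accepts only $G$, has demand $1$ and reward $2$, and receives both copies of $G$. Set $p_G=1$ and $p_F=0$. The bidder's utility is $0$, so Individual Rationality holds, and the Compact Condition holds vacuously. But one copy of each good is a bundle of the same size with utility $1$.

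A bidder with a spare copy is willing to trade it for any cheaper good, acceptable or not. This is the only obstruction.

THEOREM 4.2. *Let $X$ be any feasible allocation. A pricing $p$ is restricted envy-free for $X$ if and only if it satisfies Individual Rationality, the Compact Condition, and the following.*

**Surplus Condition:** $p_i\le p_k$ whenever $|X_j|>I_j$, $x_{ij}>0$, and $k\notin U_j$.

PROOF. The proof of Theorem 3.2 treats one bidder at a time, so we need only consider a bidder $j$ whose bundle $x$ has $|x|>I_j$.

*Necessity.* Individual Rationality follows as before. Trading one copy of a held good $i$ for any good $k$ with $x_k<N_k$ leaves at least $|x|-1\ge I_j$ acceptable copies. The value is unchanged, so $p_i\le p_k$. This gives both remaining conditions, since $x_k=0<N_k$ for $k\notin U_j$.

*Sufficiency.* With $t$ as before, the Surplus Condition extends (1) to all $i\in U$. For $|y|=|x|$, summing gives $P(y)-P(x)\ge t(|y|-|x|)=0$, while $V_j(y)\le R_j=V_j(x)$. Individual Rationality takes care of the empty bundle. □

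## 5 CONCLUSION

For a size-interchangeable bidder who receives exactly its demand, the Compact Condition says that one price level separates the copies it holds from the acceptable copies it lacks. Summing the comparisons with that level shows that its bundle is a cheapest way to meet its demand. This is all that the characterization of restricted envy-free prices requires beyond Individual Rationality. The same threshold gives a linear program with $O(m+|E|)$ constraints besides nonnegativity and, with the Surplus Condition, extends the characterization to every feasible allocation.
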